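# Trading Capacity for Migrations in the Edge-Cloud Continuum: The Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider service chains that arrive, move and leave in a network of capacitated datacenters, where the CPU a chain needs depends on its host. Given that every period admits a feasible placement, we ask how many migrations are needed to keep all chains served. Suppose that the demands on any one datacenter differ by a factor of at most $\rho$, and that each capacity is augmented by a fixed factor $R>1$, plus room for one chain. We prove that, on the hardest instances, the amortized number of migrations per arrival, departure or change of a request is $\rho^{1/(R-1)}$, up to polylogarithmic factors. A deterministic online algorithm attains this bound on every topology. The lower bound holds for offline algorithms on edge-cloud trees, with users that only move. For small chains and inputs fixed in advance, a randomized algorithm comes arbitrarily close to the same exponent when each chain uses a bounded number of resources, such as CPU, memory and link bandwidth.

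## I. Introduction

An edge-cloud network serves each mobile user through a chain of virtual functions, hosted close enough to meet a delay target. When the user moves, its chain may have to follow. If the destination is full, other chains must make room. These may need more CPU at their new hosts, and so displace further chains. An operator can damp such cascades by buying spare capacity, and would like to know how much a given amount of it achieves.

Cohen, Chiasserini, Giaccone and Scalosub [1] formalized this setting on a tree of datacenters. Their Bottom-Up algorithm finds a placement whenever one exists, provided that capacities are multiplied by the ratio between the largest and smallest CPU allocations. They do not bound the number of migrations. In their simulations under tight capacity, most of the migration cost comes from reshuffling *non-critical* chains, which did not have to move. This cost falls steeply as capacity grows.

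Existing theory does not determine this trade-off. In a single period, room for one extra chain per datacenter suffices [3], but consecutive placements may then be unrelated. For unrestricted demands, augmentation $R$ can force $n^{\Omega(1/R)}$ migrations per update with $n$ chains, even offline [4]. Subsequent work therefore competes with the best offline migration count [5], without bounding that count.

We determine the trade-off in terms of the ratio $\rho$ between demands on the same datacenter. This ratio is at most the augmentation factor used in [1]. Assuming that each period is feasible without augmentation, we make the following contributions.

- For every fixed $R>1$, we give a deterministic online algorithm that uses $R$ times each capacity, plus room for one chain. It performs $\rho^{1/(R-1)}$ amortized migrations per event, up to polylogarithmic factors. For bounded $\rho$, any fixed percentage of spare capacity, plus one chain, thus gives polylogarithmically many migrations per event.
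- We prove that the exponent $1/(R-1)$ is optimal for every real $R>1$, even offline and within the tree model of [1].
- We extend the upper bound to chains that use several resources, or are split over several datacenters. This extension is randomized, requires small chains, and has a larger lower-order factor.

The main step is a structural theorem: every sequence of feasible periods has a slowly changing fractional solution in the augmented network.

Secs. II and III define the model and the problem, and Sec. IV outlines the solution. Sec. V proves the structural theorem, and Sec. VI turns it into an algorithm. Sec. VII contains the lower bound, and Sec. VIII treats multiple resources. Secs. IX and X discuss related work and conclude.

## II. Modeling the Edge-Cloud System

### A. Network and services

Let $\mathcal S$ be the set of datacenters, and let $C_s$ be the capacity of $s\in\mathcal S$. The chain serving request $u$ must be hosted on one datacenter from its *delay-feasible* set $\mathcal S_u$. On $s\in\mathcal S_u$ it needs $\mu_{us}>0$ CPU units, which we call its *demand*.

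In [1], $\mathcal S_u$ is an initial segment of the path from the user's point of access (PoA) to the root. There, $\mu_{us}$ is the least allocation that meets the delay target. Our upper bounds allow arbitrary sets and demands. We let $h$ bound $|\mathcal S_u|$, so on a tree $h$ can be taken to be the number of levels.

Let $\hat C_s$ be the largest demand on $s$. As in [1], we assume $\hat C_s\le C_s$. The instance has *demand ratio* at most $\rho$ if any two demands on the same datacenter differ by a factor of at most $\rho$. By rescaling the units of each datacenter, we assume in the analysis that
$$1\le \mu_{us}\le\rho .$$

### B. Dynamics

The system starts empty, and time is divided into decision periods. An *event* is an arrival, a departure, or a change in the attributes of a request, such as a handover or a change of traffic rate.

We treat a change as ending one request and starting another. Each request $u$ is therefore active during an interval $T_u$ of periods, over which $\mathcal S_u$ and $\mu_{us}$ are fixed. An online algorithm learns these data when $T_u$ starts, and is not told when it will end.

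Let $N$ be the number of events, and let $n\ge2$ bound the number of simultaneously active requests. We discard periods without events. There are then at most $N$ periods and at most $N$ requests.

## III. The Bounded-Migration Problem

**Constraints.** An *$R$-schedule* consists of numbers $x_{us}(t)\ge0$, which are zero unless $t\in T_u$ and $s\in\mathcal S_u$, such that
$$\sum_{s}x_{us}(t)\ge1\quad(t\in T_u),\qquad \sum_u\mu_{us}x_{us}(t)\le RC_s\quad(\text{all }s,t). \tag{1}$$
An instance is *feasible* if it has a $1$-schedule. This condition concerns each period separately. It holds whenever the active chains can be placed in every period without augmentation.

**Costs.** The *movement* of a schedule is
$$M(x)=\sum_{t,u,s}\big(x_{us}(t)-x_{us}(t-1)\big)_+ ,$$
where $(a)_+=\max\{a,0\}$. Since a schedule starts at zero, its total $\ell_1$ variation is at most $2M(x)$.

**Objective.** Schedules are fractional and serve only as a tool. The orchestrator must host every active chain, whole, on a delay-feasible datacenter in every period. Subject to the augmented capacities, it minimizes the number of *migrations*, that is, changes of host.

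## IV. Solution Overview and Main Results

### A. Finding a slowly changing schedule

Sec. V shows that augmentation about $1+\ln\rho/\ln G$ allows movement about $G\log n$ per event, for any $G>1$.

The proof uses duality. Each datacenter has a price in each period, and each request makes payments that these prices limit over every time interval. Requests that are active throughout a common time window fit together, so their payments in that window can be charged to the prices.

The difficulty is that different requests need different windows, so the same price could be charged many times. We assign payments to windows by a rule that is monotone and commutes with scaling, and average the rule over a logarithmic range of length $\ln G$. Demands shift this range by at most $\ln\rho$. Each unit of price is therefore charged about $(\ln G+\ln\rho)/\ln G$ times.

### B. Placing the chains online

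Sec. VI tracks the best schedule online with the algorithm of [5], and rounds the result. Taking $G\approx\rho^{1/(R-1)}$ gives our main upper bound, Theorem 9.

### C. Optimality and extensions

Sec. VII constructs trees on which $k+m$ classes of chains compete for $k$ datacenters. For $\rho=B^m$, any augmentation below $1+m/k$ forces on the order of $B^k$ migrations per event. This matches the exponent (Theorem 13 and Corollary 14). Sec. VIII uses a second window rule to handle multiple resources (Theorem 17).

## V. Existence of a Slowly Changing Schedule

### A. Preliminaries

Let $H=\lceil\log_2n\rceil+1$. Divide time into *blocks* of $2^{H-1}\ge n$ periods, padding the last block with empty periods. Cut every request at the block boundaries. There are at most $N/n$ internal boundaries, so at most $2N$ requests result. Concatenating schedules of the blocks gives a schedule whose movement is at most the sum of theirs. It therefore suffices to consider one block. Let $\mathcal U$ be its set of requests.

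A *window* is a dyadic interval of the block. The windows form a binary tree with $H$ levels, whose leaves are single periods. For a nonnegative function $q$ on the periods, write $q(I)=\sum_{t\in I}q(t)$, and let $|q|$ be its sum over the block.

**Lemma 1.** *For a feasible instance and $R\ge1$, the least movement of an $R$-schedule in the block equals*
$$\sum_u|p_u|-R\sum_sC_s|y_s| \tag{2}$$
*for some nonnegative functions $p_u,y_s$, where $p_u$ vanishes outside $T_u$ and*
$$p_u(J)\le1+\mu_{us}\,y_s(J)\qquad\text{for every window $J$ and }s\in\mathcal S_u. \tag{3}$$

*Proof.* Minimize $\sum m_{us}(t)$ subject to (1) and $m_{us}(t)\ge x_{us}(t)-x_{us}(t-1)$ for $t\in T_u$, with all variables nonnegative. This linear program is feasible and bounded. Its dual maximizes (2) subject to
$$p_u(t)-\mu_{us}y_s(t)\le\psi_{us}(t)-\psi_{us}(t+1),\qquad 0\le\psi_{us}(t)\le1\qquad(t\in T_u),$$
where $\psi_{us}$ is zero after $T_u$. Summing over $J\cap T_u$ gives (3). ∎

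Beyond ensuring that the program is solvable, feasibility enters the proof only through the next lemma.

**Lemma 2.** *Fix a window $I$ of a feasible instance. Let $w_u(I),W_s(I)\ge0$ satisfy $w_u(I)\le\mu_{us}W_s(I)$ for all $s\in\mathcal S_u$, and let $w_u(I)=0$ unless $I\subseteq T_u$. Then $\sum_uw_u(I)\le\sum_sC_sW_s(I)$.*

*Proof.* Take a $1$-schedule $x$ and a period $t\in I$. By (1),
$$\sum_uw_u(I)\le\sum_{u,s}x_{us}(t)\mu_{us}W_s(I)\le\sum_sC_sW_s(I). \qquad ∎$$

### B. The filling rule

Fix a function $q$ and a threshold $\theta>0$, and pour the amount $|q|$ into the root window. Each internal window keeps up to $\theta$ of what it receives. It divides the rest between its children in proportion to their $q$-values. A leaf keeps everything it receives. Let $F_\theta[q](I)$ be the amount kept by $I$.

**Lemma 3.** *The filling rule has the following properties.*

1. $\sum_IF_\theta[q](I)=|q|$.
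2. $F_\theta[\mu q](I)=\mu F_{\theta/\mu}[q](I)$ *for every* $\mu>0$.
3. *If $q(J)\le q'(J)$ for all windows $J\supseteq I$, then $F_\theta[q](I)\le F_\theta[q'](I)$.*

*Proof.* The first property holds by construction. A window with $q(I)=0$ receives nothing. By induction from the root, any other window receives
$$q(I)\Big(1-\theta\sum_{J\supsetneq I}\frac1{q(J)}\Big)_+ .$$
This expression is homogeneous of degree one in $(q,\theta)$, and is nondecreasing in each $q(J)$ with $J\supseteq I$. The same holds for its minimum with $\theta$. ∎

Fix $0<\varepsilon\le1/10$ and the functions of Lemma 1, and put $\theta_0=2/\varepsilon^2$. A window $I$ is *usable* for $u$ if $I\subseteq T_u$ and $p_u(I)\ge1/\varepsilon$. The following lemma bounds the amount kept by the other windows.

**Lemma 4.** *For every request $u$ and every $\theta\ge\theta_0$,*
$$\sum_{I\text{ usable for }u}F_\theta[p_u](I)\ge(1-\varepsilon)|p_u|-2H\theta .$$

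*Proof.* Windows disjoint from $T_u$ keep nothing. At most two windows per level meet $T_u$ without being contained in it. These are internal, so together they keep at most $2H\theta$.

Call $I$ *light* if $p_u(I)<1/\varepsilon$. If the root is light, the right-hand side of the claim is negative, so assume otherwise. The light windows together keep exactly what the maximal light windows receive. Each maximal light window receives less than $1/\varepsilon$, and receives nothing unless its parent keeps a full $\theta$. There are at most $|p_u|/\theta$ such parents. Hence the light windows keep at most $2|p_u|/(\varepsilon\theta)\le\varepsilon|p_u|$. The claim follows from Lemma 3(1). ∎

### C. Bounding the movement

We can now prove the structural theorem.

**Theorem 5.** *Let $G>1$, $0<\varepsilon\le1/10$, and $r=1+\ln\rho/\ln G$. Every feasible instance with demand ratio at most $\rho$ has an $r/(1-\varepsilon)^2$-schedule with movement at most $10\,GHN/\varepsilon^2$.*

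*Proof.* Fix a block and apply Lemma 1 with $R=r/(1-\varepsilon)^2$. Put $\hat y_s=y_s/(1-\varepsilon)$. Define
$$w_u(I)=\frac1{\ln G}\int_{\theta_0}^{G\theta_0}F_\theta[p_u](I)\,\frac{d\theta}\theta$$
if $I$ is usable for $u$, and $w_u(I)=0$ otherwise. For every window $I$, define
$$W_s(I)=\frac1{\ln G}\int_{\theta_0/\rho}^{G\theta_0}F_\theta[\hat y_s](I)\,\frac{d\theta}\theta .$$
Lemma 4 and Lemma 3(1) give
$$\sum_Iw_u(I)\ge(1-\varepsilon)|p_u|-2HG\theta_0,\qquad\sum_IW_s(I)=r|\hat y_s| . \tag{4}$$

Let $I$ be usable for $u$, and let $s\in\mathcal S_u$. Every window $J\supseteq I$ has $1\le\varepsilon p_u(J)$, so (3) yields $p_u(J)\le\mu_{us}\hat y_s(J)$. By Lemma 3(3) and 3(2),
$$F_\theta[p_u](I)\le\mu_{us}F_{\theta/\mu_{us}}[\hat y_s](I).$$
As $\theta$ ranges over $[\theta_0,G\theta_0]$, the value $\theta/\mu_{us}$ stays in $[\theta_0/\rho,G\theta_0]$. The measure $d\theta/\theta$ is invariant under scaling. Hence $w_u(I)\le\mu_{us}W_s(I)$.

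Sum Lemma 2 over all windows and use (4):
$$(1-\varepsilon)\sum_u|p_u|-2HG\theta_0|\mathcal U|\le\frac r{1-\varepsilon}\sum_sC_s|y_s| .$$
Thus (2) is at most $2HG\theta_0|\mathcal U|/(1-\varepsilon)\le5GH|\mathcal U|/\varepsilon^2$. The blocks contain at most $2N$ requests in total, which completes the proof. ∎

## VI. Algorithmic Solution

### A. Tracking the schedule online

We use the following result of Bhattacharya, Buchbinder, Levin and Saranurak.

**Theorem 6** ([5, Theorem 1.1])**.** *Let nonempty sets $K_t=\{x\ge0: A_tx\ge\mathbf 1,\ P_tx\le\mathbf 1\}$ be revealed online, where $A_t,P_t$ are nonnegative matrices and each row of $A_t$ has at most $h$ nonzero entries. For every $\varepsilon\in(0,1]$, there is a deterministic algorithm that maintains $x(t)\ge0$ with $A_tx(t)\ge\mathbf 1$ and $P_tx(t)\le(1+\varepsilon)\mathbf 1$. Its total $\ell_1$ variation is at most $O(\varepsilon^{-1}\log(h/\varepsilon))$ times that of any sequence $x^*(t)\in K_t$, where both sequences start from zero.*

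In period $t$, we give this algorithm the constraints (1) for the active requests, with some augmentation $R_0$. The algorithm changes only variables that occur in the current constraints, so future requests need not be known. In a copy of its output we set the variables of ended requests to zero, which does not increase $M$.

The result is an online $(1+\varepsilon)R_0$-schedule. Its movement is within a factor $O(\varepsilon^{-1}\log(h/\varepsilon))$ of that of the best $R_0$-schedule.

### B. Rounding the schedule

Let $x$ be an $R_1$-schedule revealed online. We combine the slots of Shmoys and Tardos [3] with short augmenting paths, as do Krishnaswamy, Li and Suriyanarayana [4]. We give a self-contained version with the additive guarantee that we need.

Each datacenter $s$ stores a *snapshot* $(\tilde x_{us})_u$ of its column of $x$, initially zero. For $z>0$, its *quota* is
$$b_s(z)=\Big\lceil(1+\varepsilon)\Big(\varepsilon+\sum_{u:\,\mu_{us}\ge z}\tilde x_{us}\Big)\Big\rceil .$$
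We maintain the following invariant:

> For all $s$ and $z>0$, datacenter $s$ hosts at most $b_s(z)$ chains of demand at least $z$.

Give each datacenter slots numbered $1,2,\dots$. Slot $i$ of $s$ *accepts* $u$ if $s\in\mathcal S_u$ and $i\le b_s(\mu_{us})$. Since $b_s$ is nonincreasing, every matching of chains to accepting slots satisfies the invariant. Conversely, if the invariant holds, the $i$-th largest chain on $s$ can take slot $i$. Changing slots within a datacenter is not a migration.

**Algorithm 1** (rounding in period $t$).

1. Remove the requests that have ended.
2. For each $s$, let $\Delta_s=\sum_u|x_{us}(t)-\tilde x_{us}|$. If $\Delta_s>\varepsilon$, replace the snapshot by the current column. Then evict chains from $s$, largest first, until the invariant holds.
3. Match the hosted chains to slots of their hosts. Insert the new and evicted chains one at a time, each along a shortest augmenting path.

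**Lemma 7.** *Every insertion succeeds, and moves at most $\log_{1+\varepsilon}n$ other chains.*

*Proof.* Let $U$ be a set of active requests. Consider a datacenter $s$ that is delay-feasible for some member of $U$, and let $z$ be the least demand on $s$ among such members. After step 2, the snapshot is within $\varepsilon$ of the current column. So the number of slots of $s$ that accept a member of $U$ is
$$b_s(z)\ge(1+\varepsilon)\sum_{u\in U}x_{us}(t).$$
Summing over $s$, at least $(1+\varepsilon)|U|$ slots accept a member of $U$.

To insert $u$, put $U_0=\{u\}$. If all slots accepting members of $U_i$ are occupied, let $U_{i+1}$ consist of $u$ and their occupants. Then $|U_{i+1}|\ge(1+\varepsilon)|U_i|$. Since $|U_i|\le n$, a free slot is reached at some $i\le\log_{1+\varepsilon}n$. The corresponding alternating path moves at most $i$ hosted chains. ∎

**Lemma 8.** *For $0<\varepsilon\le1$, Algorithm 1 keeps the load of each $s$ at most $((1+\varepsilon)R_1+2\varepsilon)C_s+\hat C_s$. It makes $O\big((N+M(x)/\varepsilon)\,\varepsilon^{-1}\log n\big)$ migrations.*

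*Proof.* By the invariant, the load of $s$ is at most
$$\int_0^{\hat C_s}b_s(z)\,dz\le(1+\varepsilon)\sum_u\mu_{us}\tilde x_{us}+(1+2\varepsilon)\hat C_s .$$
The sum is at most $R_1C_s$, and $\hat C_s\le C_s$. This proves the first claim.

Replacing a snapshot lowers each quota by at most $j=\lceil(1+\varepsilon)\Delta_s\rceil$. Evicting the $j$ largest chains therefore restores the invariant. Since $\Delta_s>\varepsilon$, we have $j\le3\Delta_s/\varepsilon$. The values $\Delta_s$ at all replacements sum to at most $2M(x)$. Hence there are at most $N+6M(x)/\varepsilon$ insertions, and Lemma 7 bounds the cost of each. ∎

### C. Performance analysis

Combining the three steps gives our main upper bound.

**Theorem 9.** *Let $R>1$ and $\rho\ge1$, and put*
$$\lambda=\frac{\ln\rho}{R-1},\qquad\varepsilon=\frac{R-1}{10R(1+\lambda)} .$$
*There is a deterministic online algorithm that, given $R$ and $\rho$, serves every feasible instance with demand ratio at most $\rho$. In every period, the load of each datacenter $s$ is at most $RC_s+\hat C_s$. The total number of migrations is*
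$$O\Big(N\cdot\rho^{1/(R-1)}\cdot\varepsilon^{-5}\log(h/\varepsilon)\log^2n\Big),$$
*with an absolute hidden constant.*

*Proof.* Take $G=e^{1+\lambda}=e\rho^{1/(R-1)}$ in Theorem 5. Then
$$r=1+\frac{(R-1)\lambda}{1+\lambda}=R-10\varepsilon R .$$
Run the algorithm of Sec. VI-A with $R_0=r/(1-\varepsilon)^2$. By Theorems 5 and 6, it produces a $(1+\varepsilon)R_0$-schedule with movement $O(NG\varepsilon^{-3}\log(h/\varepsilon)\log n)$. Round this schedule with Algorithm 1.

Lemma 8 gives the stated number of migrations. As $\varepsilon\le1/10$, the coefficient of $C_s$ in its load bound is
$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2r+2\varepsilon\le(1+5\varepsilon)r+2\varepsilon\le r+7\varepsilon R\le R. \qquad ∎$$

For fixed $R$, we have $1/\varepsilon=O(1+\log\rho)$. Up to polylogarithmic factors, the algorithm thus makes $\rho^2$ migrations per event at $R=1.5$, $\rho$ at $R=2$, and $\sqrt\rho$ at $R=3$.

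The multi-period linear program and the filling rule occur only in the analysis. The algorithm itself performs the updates of [5] and one breadth-first search per inserted chain.

## VII. A Matching Lower Bound on Edge-Cloud Trees

### A. The instance

Fix integers $k,m\ge1$ and $B\ge2$, and reals $R\ge1$ and $\nu\ge0$, such that
$$\gamma=k+m-Rk>0 .$$
We allow the orchestrator a load of $RC_s+\nu\hat C_s$. Put $R'=R+\gamma/(4k)$, and choose integers
$$Q\ge\max\{1,\,4k\nu/\gamma\},\qquad D\ge\max\{2,\,8R'm/\gamma\}.$$
In the spirit of the lower bound in [4], we use populations whose sizes grow geometrically while their demands shrink.

**Network.** The PoAs are indexed by $v\in\{0,\dots,D-1\}^m$, with coordinates numbered $0,\dots,m-1$. Each PoA has its own *branch*, a path of datacenters at levels $0,\dots,k-1$. All branches attach to one *trunk*, a path of datacenters at levels $k,\dots,k+m-1$.

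A branch datacenter at level $j$ has capacity $QB^{m+j}$. The trunk datacenter at level $k+i$ has capacity $QB^{m+k-1}D^i$.

**Services.** There are $k+m$ classes, numbered $c=0,\dots,k+m-1$. A chain of class $c$ may use levels $0,\dots,c$ of the path from its PoA to the root. Its demand at level $j\le c$ is
$$\mu(c,j)=\max\big\{1,\ B^{\,m-c+\min\{j,\,k-1\}}\big\}. \tag{5}$$
All demands lie in $[1,B^m]$, and both demands and capacities are nondecreasing towards the root. Every capacity is at least $QB^m$, so the allowed load is at most $R'C_s$.

**Mobility.** The periods are $t=0,\dots,\tau-1$, where $\tau=B^k(BD)^m$. The *hot* PoA $v(t)$ has coordinates
$$v_i(t)=\lfloor t/(BD)^i\rfloor\bmod D .$$
Let $V_c(t)$ be the set of PoAs that agree with $v(t)$ in all coordinates $i\ge c$. These sets are nested, and $|V_c(t)|=D^{\min\{c,m\}}$. In period $t$, each PoA in $V_c(t)$ has exactly $QB^c$ users of class $c$, and the other PoAs have none.

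All users arrive in period $0$. The classes $c\ge m$ never move, and together they contain at most $QD^mB^{m+k}=Q\tau$ users. A class $c<m$ contains $Q(BD)^c$ users, who are handed over to the new set $V_c(t)$ every $(BD)^c$ periods. Such a class generates $Q\tau$ events, including its arrivals. Therefore
$$N\le(m+1)Q\tau . \tag{6}$$

*Remark.* The demands (5) arise from the delay model of [1]. There, a single-VM chain given $\mu$ CPU units at level $j$ has delay $b/(\mu-a)+d_j$, where $a,b$ are service parameters and $d_j$ is the network delay. Choose $0<a\ll\xi\ll1$ and
$$d_j=d_0+1-B^{-\min\{j,k-1\}}+(j-k+1)_+\,\xi .$$
Give class $c$ the parameter $b=B^{m-c}$, the delay target $d_0+1+((c-k+1)_++\tfrac12)\xi$, and the CPU limit $\mu(c,c)$. The least integer allocation that meets the target is then (5) for $j\le c$, and exceeds the limit for $j>c$.

### B. Counting the migrations

**Lemma 10.** *In every period, the chains can be placed integrally without augmentation.*

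*Proof.* For a PoA $v$, let $e\in\{0,\dots,m\}$ be the least index with $v\in V_e(t)$. The classes present at $v$ are $e,\dots,k+m-1$.

For $j<k$, place class $e+j$ at level $j$ of the branch of $v$. Its load is $QB^{e+j}\cdot B^{m-e}=QB^{m+j}$, which equals the capacity.

Place each remaining class $c\ge e+k$ at level $c$ of the trunk. That level receives class $c$ from exactly the $D^{c-k}$ PoAs in $V_{c-k}(t)$. Each contributes load $QB^{m+k-1}$, so the total again equals the capacity. ∎

Now fix any sequence of placements with loads at most $R'C_s$. Let $f_c(v,t)$ be the number of class-$c$ chains of PoA $v$ hosted on the trunk in period $t$, divided by $QB^c$. We first show that the hot PoA must always use the trunk.

**Lemma 11.** *For every $t$, we have $\sum_{c\ge k}f_c(v(t),t)\ge3\gamma/4$.*

*Proof.* All $k+m$ classes are present at $v(t)$. By (5), a class-$c$ chain on a branch datacenter uses at least a fraction $1/(QB^c)$ of its capacity. The branch has $k$ datacenters, so
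$$\sum_c\big(1-f_c(v(t),t)\big)\le R'k .$$
Classes $c<k$ cannot use the trunk, and $k+m-R'k=3\gamma/4$. ∎

The next lemma shows that the trunk can follow the hot PoA only through migrations. Let $M_c$ count the migrations of class-$c$ chains in periods in which the migrated chain has no event.

**Lemma 12.** *For every $c\ge k$,*
$$\sum_tf_c(v(t),t)\le\frac{2R'}D\,\tau+\frac{M_c}{QB^k}.$$

*Proof.* Put $e=c-k$. Class $c$ can use only the trunk levels $k,\dots,k+e$. Their capacities give, for every $t$,
$$\sum_vf_c(v,t)\le R'\sum_{i\le e}D^i\le2R'D^e . \tag{7}$$

Divide time into *sweeps* of $D(BD)^e$ consecutive periods. During a sweep, $V_{e+1}(t)$ is constant, and each of its PoAs is hot in exactly $B^e$ periods. Since $c\ge e+1$, class $c$ has no events after the first period $t_0$ of the sweep.

Let $M(v)$ count the migrations of class-$c$ chains of PoA $v$ in the rest of the sweep. Throughout the sweep,
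$$f_c(v,t)\le f_c(v,t_0)+\frac{M(v)}{QB^c}.$$
By (7), the sweep contributes at most
$$B^e\Big(2R'D^e+\frac{\sum_vM(v)}{QB^{e+k}}\Big)=\frac{2R'}D\cdot D(BD)^e+\frac{\sum_vM(v)}{QB^k}.$$
Summing over the sweeps proves the claim. ∎

These lemmas yield the lower bound.

**Theorem 13.** *Let $k,m\ge1$ and $B\ge2$ be integers, let $R\ge1$ and $\nu\ge0$, and suppose that $\gamma=k+m-Rk>0$. There is a feasible instance on a tree with $k+m$ levels, with demand ratio at most $B^m$, with the following property. Every sequence of placements with loads at most $RC_s+\nu\hat C_s$, even one computed offline, makes at least*
$$\frac{\gamma B^k}{2(m+1)}\cdot N$$
*migrations of chains whose own attributes did not change in that period.*

*Proof.* The instance is feasible by Lemma 10. Lemmas 11 and 12 and the choice of $D$ give
$$\frac{3\gamma}4\tau\le\frac{2R'm}D\tau+\frac{\sum_{c\ge k}M_c}{QB^k}\le\frac\gamma4\tau+\frac{\sum_{c\ge k}M_c}{QB^k}.$$
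Hence $\sum_{c\ge k}M_c\ge\gamma QB^k\tau/2$, and (6) completes the proof. ∎

**Corollary 14.** *Fix $R>1$. For every sufficiently large $\rho$, there is a feasible tree instance with demand ratio at most $\rho$ on which keeping the loads at most $RC_s+\hat C_s$ requires*
$$\Omega\big(\rho^{1/(R-1)}/\log\rho\big)$$
*migrations per event, even offline. On this instance, Theorem 9 is tight up to a factor polylogarithmic in $\rho$.*

*Proof.* Take $\nu=1$, $B=2$, $m=\lfloor\log_2\rho\rfloor$ and $k=\lfloor(m-1)/(R-1)\rfloor$. Then $\gamma\ge1$ and $2^k\ge\frac12(\rho/4)^{1/(R-1)}$, so Theorem 13 gives the bound. We may choose $Q,D=O(\log\rho)$. Then $h=k+m=O(\log\rho)$ and $\log n=O(\log\rho\log\log\rho)$. ∎

## VIII. Multiple Resources and Split Chains

### A. The extended model

Let $\mathcal R$ be a set of resources with capacities $C_i$. Resources may include the CPU and memory of a datacenter, the bandwidth of a link, or a fixed per-period budget.

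Each request has at most $h$ permitted *configurations*. A configuration may specify a host and an allocation for each function of the chain, together with routes, so as to meet the delay target. Configuration $\sigma$ uses $a_{\sigma i}\ge0$ units of resource $i$, and at most $d$ of these amounts are nonzero. Any change of configuration counts as a migration.

We assume that the nonzero amounts of each resource differ by a factor of at most $\rho$, and scale them to $[1,\rho]$. Schedules, movement and feasibility are defined as before, with variables $x_{u\sigma}(t)$. The proof of Lemma 1 is unchanged, except that (3) becomes
$$p_u(J)\le1+\sum_ia_{\sigma i}\,y_i(J)\qquad\text{for every configuration $\sigma$ of $u$.} \tag{8}$$

No single price now dominates $p_u$, so Lemma 3(3) does not apply. We instead use a rule that works upwards from the leaves and changes little when its input is distorted. Its weights are small powers of the window sums, an idea related to the exponential mechanism [12].

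### B. A rule that tolerates distortion

Fix $G>1$ and $0<\varepsilon\le1/10$, and put
$$\Lambda=\frac{dH}\varepsilon,\quad\eta=\frac\varepsilon{\ln\Lambda},\quad\kappa=(1+\varepsilon)\Lambda^\eta\le e^{2\varepsilon},$$
$$K=\frac{2H}{\varepsilon^2},\quad A=\frac{HK^\eta}\varepsilon,\quad Z=AG^\eta .$$
Define
$$\varphi(S,v,Y)=\frac1{\eta\ln G}\int_0^v\frac{\mathbf 1[S+x<Y]}{S+x}\,dx .$$
This function is nonincreasing in $S$, nondecreasing in $v$ and $Y$, and concave in $v$. It is unchanged when all three arguments are scaled equally. Consequently, if $S'\le\kappa S$, $v'\ge v/\kappa$ and $Y'\ge\kappa Y$, then
$$\varphi(S',v',Y')\ge\varphi(S,v/\kappa^2,Y)\ge\kappa^{-2}\varphi(S,v,Y). \tag{9}$$

**Requests.** Fix $u$ and write $p=p_u$. A window is *big* if $p(I)>K$. The *cells* are the maximal windows that are not big, together with the big leaves. They partition the block. A cell $c$ is *good* if $p(c)\ge1/\varepsilon$.

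For a cell $c$ and a big window $I\supseteq c$, put
$$S_c(I)=A+\sum_{J\text{ big},\ c\subseteq J\subsetneq I}p(J)^\eta,\qquad\alpha_c(I)=\varphi\big(S_c(I),\,p(I)^\eta,\,Z\big).$$
For a big window $I\subseteq T_u$, let $w_u(I)=\sum_{c\subseteq I\text{ good}}\alpha_c(I)p(c)$. For all other windows, let $w_u(I)=0$.

**Resources.** For a resource $i$, a window $I$ and a period $t\in I$, put
$$S_{it}(I)=\frac A{\rho^\eta}+\sum_{J:\ t\in J\subsetneq I}y_i(J)^\eta,\qquad\beta_{it}(I)=\varphi\big(S_{it}(I),\,y_i(I)^\eta,\,\kappa Z\big).$$
Then let
$$W_i(I)=\frac{y_i(I)}\Lambda+\kappa^2\sum_{t\in I}\beta_{it}(I)\,y_i(t).$$

**Lemma 15.** *Let $r=1+\ln(\rho\Lambda^2)/\ln G$. Then $\alpha_c(I)\le1$, and*
$$\sum_Iw_u(I)\ge(1-\varepsilon)|p_u|-2HZ^{1/\eta},\qquad\sum_IW_i(I)\le(\varepsilon+e^{4\varepsilon}r)|y_i| .$$

*Proof.* Along the big windows containing $c$, the integrals defining $\alpha_c$ join into one integral of $dx/x$. It starts at $A$ and is cut off at $Z$. Since $\ln(Z/A)=\eta\ln G$, the values $\alpha_c(I)$ sum to at most $1$. Their sum over $I\subseteq J$ equals $1$ whenever $J\supseteq c$ has $p(J)\ge Z^{1/\eta}$.

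Note that $Z^{1/\eta}>K$. If the root is not big, the bound on $\sum_Iw_u(I)$ is trivial. Otherwise, every cell that is not good is a child of a big window. There are at most $H|p|/K$ big windows, so these cells have total $p$-value at most $2H|p|/(K\varepsilon)=\varepsilon|p|$.

The interval $T_u$ is a disjoint union of at most $2H$ windows. Those with $p(J)<Z^{1/\eta}$ have total value at most $2HZ^{1/\eta}$. Each of the others is a union of cells, and each good cell in it contributes its full value to $\sum_Iw_u(I)$. This proves the first bound.

The same telescoping gives
$$\sum_{I\ni t}\beta_{it}(I)\le\frac{\ln(\kappa Z\rho^\eta/A)}{\eta\ln G}\le r,$$
because $(\ln\kappa)/\eta\le2\ln\Lambda$. Finally, $\sum_Iy_i(I)/\Lambda=H|y_i|/\Lambda\le\varepsilon|y_i|$. ∎

The next lemma replaces monotonicity.

**Lemma 16.** *For every window $I$ and every configuration $\sigma$ of $u$,*
$$(1-\varepsilon)w_u(I)\le\frac\varepsilon Hp_u(I)+\sum_ia_{\sigma i}W_i(I).$$

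*Proof.* Assume that $I$ is big, since otherwise $w_u(I)=0$. Consider only the resources used by $\sigma$, and write $q_i=a_{\sigma i}y_i$. By (8), every good cell satisfies
$$(1-\varepsilon)p(c)\le\sum_iq_i(c). \tag{10}$$

Call a cell $c\subseteq I$ *swamped* if $q_i(J)>\Lambda p(J)$ for some $i$ and some window $J$ with $c\subseteq J\subseteq I$. The maximal such windows are disjoint. Hence the swamped cells have total $p$-value at most $\sum_iq_i(I)/\Lambda$.

Call a resource *weak* if $q_i(I)<p(I)/\Lambda$. The weak resources have total value at most $dp(I)/\Lambda=\varepsilon p(I)/H$ on $I$.

Now let $c\subseteq I$ be a cell that is not swamped, let $i$ be a resource that is not weak, and let $t\in c$. Consider the windows $J\subsetneq I$ that contain $t$. If $J$ is big, it contains $c$, so $q_i(J)\le\Lambda p(J)$. If $J$ is not big, then $J\subseteq c$ and $c$ is not big, so $q_i(J)\le q_i(c)\le\Lambda K$. Using $a_{\sigma i}\le\rho$ and $HK^\eta=\varepsilon A$, we obtain
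$$a_{\sigma i}^\eta S_{it}(I)\le A+H(\Lambda K)^\eta+\Lambda^\eta\big(S_c(I)-A\big)\le\kappa S_c(I).$$
We also have $q_i(I)^\eta\ge p(I)^\eta/\kappa$ and $a_{\sigma i}^\eta\kappa Z\ge\kappa Z$. Scaling the arguments of $\beta_{it}(I)$ by $a_{\sigma i}^\eta$ and applying (9) gives
$$\alpha_c(I)\le\kappa^2\beta_{it}(I).$$

Apply (10) to the good cells that are not swamped. For the swamped cells and the weak resources, use $\alpha_c(I)\le1$. This yields
$$(1-\varepsilon)w_u(I)\le\sum_i\frac{q_i(I)}\Lambda+\frac\varepsilon Hp(I)+\kappa^2\sum_i\sum_{t\in I}\beta_{it}(I)q_i(t),$$
which is the claim. ∎

### C. Performance analysis

**Theorem 17.** *Fix $R>1$ and $\delta>0$. There are a constant $c_0>0$ and a randomized online algorithm with the following guarantee. Consider a feasible instance of the extended model that is fixed in advance and satisfies*
$$a_{\sigma i}\le\frac{c_0\,C_i}{\ln(n|\mathcal R|)}\qquad\text{for all }\sigma,i .$$
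*The algorithm always serves all active requests, and never uses more than $RC_i$ of any resource $i$. Its expected number of migrations is at most*
$$N\cdot\rho^{\frac1{R-1}+\delta}\cdot\log(2h)\cdot\exp\big(O(\log^2(2d\log n))\big),$$
*where these logarithms are to base 2 and the hidden constant depends only on $R$ and $\delta$.*

*Proof.* Choose $r\in(1,R)$ with $1/(r-1)=1/(R-1)+\delta$. Choose a constant $\varepsilon\le1/10$ so small that
$$R_0=\frac{\varepsilon+e^{4\varepsilon}r}{1-3\varepsilon}\qquad\text{satisfies}\qquad(1+\varepsilon)^2R_0\le R .$$
Put $G=(\rho\Lambda^2)^{1/(r-1)}$, so that $r$ has the value in Lemma 15.

*A slowly changing schedule exists.* In a block, take an optimal dual solution for augmentation $R_0$. For each window $I$, take a feasible fractional assignment of one period in $I$, scaled down so that each request has total weight exactly $1$. Average Lemma 16 over this assignment and sum over the requests, as in Lemma 2:
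$$(1-\varepsilon)\sum_uw_u(I)\le\frac\varepsilon H\sum_up_u(I)+\sum_iC_iW_i(I).$$
Sum over the windows. Lemma 15 and $(1-\varepsilon)^2-\varepsilon\ge1-3\varepsilon$ give
$$\sum_u|p_u|-R_0\sum_iC_i|y_i|\le3HZ^{1/\eta}|\mathcal U| .$$
Summing over the blocks, there is an $R_0$-schedule with movement at most
$$6NHZ^{1/\eta}=6NHGK(H/\varepsilon)^{1/\eta}\le N\rho^{1/(r-1)}\exp\big(O(\ln^2\Lambda)\big).$$
As in Sec. VI-A, Theorem 6 gives an online $(1+\varepsilon)R_0$-schedule $x$ whose movement is larger by a factor $O(\log(2h))$.

*Rounding.* We use independent randomized rounding [13]. Normalize each vector $x_u(t)$ to a probability distribution, which can only reduce the loads. Since each vector sums to at least $1$, consecutive distributions have total variation distance at most $\|x_u(t)-x_u(t-1)\|_1$.

Independently for each request, maintain a sample from its current distribution, using a maximal coupling between consecutive periods. The expected number of changes is at most $2M(x)$.

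Set $c_0=\varepsilon^2/3$. The input does not depend on the samples, so the Chernoff bound applies in each period. It shows that the sampled load of resource $i$ exceeds $(1+\varepsilon)^2R_0C_i$ with probability at most $1/(n|\mathcal R|)$. Hence some resource is overloaded with probability at most $1/n\le1/2$.

If no resource is overloaded, deploy the samples. Otherwise, draw fresh independent placements until one has no overload, and deploy it for this period only. The maintained samples are unaffected. Such a period adds at most $2n$ migrations, so the expected extra cost is at most $2N$. Finally, the events themselves account for at most $N$ migrations. ∎

The instances of Theorem 13 have $d=1$, and satisfy the size condition when $Q$ is large. Thus the exponent in Theorem 17 cannot be replaced by any constant below $1/(R-1)$.

## IX. Related Work

Our model and question come from [1], which bounds the augmentation needed for feasibility and studies migrations by simulation. A distributed protocol for the same setting appears in [2]. That work also identifies the migration of non-critical services as a central difficulty.

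The single-resource problem is load balancing on unrelated machines, with arrivals and departures and fixed load targets. For one period, Shmoys and Tardos [3] exceed each capacity by at most one job. Without migrations, departures force a polynomial competitive ratio even on tree hierarchies [6].

With migrations, Awerbuch et al. [7] obtain logarithmic augmentation and logarithmically many reassignments per job. Westbrook [8] obtains constant augmentation and logarithmically many reassignments for unit jobs with assignment restrictions. Stronger results are known for arrivals on identical machines [9], and for unit jobs with interval constraints [10].

The closest works are [4] and [5]. Building on [11], Krishnaswamy et al. [4] obtain a $(2+\varepsilon)$-approximate makespan with $O_\varepsilon(\log n)$ amortized reassignments when jobs only arrive. With departures, they prove the lower bound $n^{\Omega(1/R)}$ mentioned in Sec. I.

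Theorem 9 shows that this obstacle requires a large demand ratio. For bounded $\rho$ and a known bound $C$ on the optimal makespan, it maintains makespan $(2+\varepsilon)C$ under arrivals and departures, with polylogarithmically many amortized reassignments. Theorem 13 identifies the exponent of $\rho$ for every $R>1$.

Bhattacharya et al. [5] bound recourse relative to the offline optimum, and Feldman et al. [14] develop further rounding methods for this measure. Such guarantees leave open how large the offline optimum is. Theorems 5 and 13, together with the fractional part of Theorem 17, answer this question in terms of $\rho$. To our knowledge these results are new. The online tracking step is due to [5], and our rounding steps adapt known techniques.

## X. Conclusions

We determined how spare capacity reduces service migration when each period is feasible and demands on a datacenter differ by a factor of at most $\rho$. With a fixed augmentation $R>1$ and room for one extra chain, $\rho^{1/(R-1)}$ migrations per event suffice online and can be necessary offline, up to polylogarithmic factors. For small chains that use a bounded number of resources, and inputs fixed in advance, the same exponent can be approached arbitrarily closely.

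Our bounds are amortized, and they count all migrations equally. They can enforce a fixed operating budget in the extended model, but they do not minimize computation or bandwidth cost. Bounds for each individual event, and the optimal lower-order factors, remain open.

## References

[1] I. Cohen, C. F. Chiasserini, P. Giaccone, and G. Scalosub, "Dynamic service provisioning in the edge-cloud continuum with provable guarantees," arXiv:2202.08903, 2022.

[2] I. Cohen, P. Giaccone, and C. F. Chiasserini, "Distributed asynchronous service deployment in edge-cloud multi-tier networks," arXiv:2312.11187, 2023.

[3] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming*, vol. 62, 1993.

[4] R. Krishnaswamy, S. Li, and V. Suriyanarayana, "Online unrelated-machine load balancing and generalized flow with recourse," in *ACM STOC*, 2023. arXiv:2211.16216.

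[5] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *IEEE FOCS*, 2023. arXiv:2304.01889.

[6] A. Bar-Noy, A. Freund, and J. Naor, "On-line load balancing in a hierarchical server topology," *SIAM Journal on Computing*, vol. 31, 2001.

[7] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts, "Competitive routing of virtual circuits with unknown duration," *Journal of Computer and System Sciences*, vol. 62, 2001.

[8] J. Westbrook, "Load balancing for response time," *Journal of Algorithms*, vol. 35, 2000.

[9] P. Sanders, N. Sivadasan, and M. Skutella, "Online scheduling with bounded migration," *Mathematics of Operations Research*, vol. 34, 2009.

[10] M. A. Bender, M. Farach-Colton, S. P. Fekete, J. T. Fineman, and S. Gilbert, "Reallocation problems in scheduling," in *ACM SPAA*, 2013. arXiv:1305.6555.

[11] A. Gupta, A. Kumar, and C. Stein, "Maintaining assignments online: Matching, scheduling, and flows," in *ACM-SIAM SODA*, 2014.

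[12] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *IEEE FOCS*, 2007.

[13] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[14] M. Feldman, G. Kehne, R. Levin, and S. Sarkar, "Dynamic contention resolution schemes," arXiv:2609.21993, 2026.
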